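# Optimal Normal-Form Coarse Correlation in Timed Two-Player Games with Pairwise Pooling: Polynomial Time Without a Small Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal correlation in two-player extensive-form games is tractable when chance is public and NP-hard in general. The known tractable classes admit small linear programs. We give a class that is tractable for a different reason.

For timed games we define the *pooling number* κ, roughly the largest number of histories that one pure strategy profile can tie together through shared information sets. Public chance gives κ = 1. In timed two-player perfect-recall games with κ ≤ 2, we compute in polynomial time a normal-form coarse correlated equilibrium (NFCCE) that maximizes any given linear objective on outcomes. The algorithm solves nested maximum-weight matching problems. Yet for some such games with N nodes, every linear program describing the NFCCE outcomes has $2^{\Omega(\sqrt N)}$ inequalities.

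In the same class, team coordination has a polynomial-size linear program, while optimal extensive-form correlated and coarse correlated equilibria (EFCE and EFCCE) are NP-hard. For κ ≤ 3, the optimal welfare of each concept is NP-hard to approximate within any constant factor. Tractability without a small linear program also occurs for EFCCE on a family of two-player game trees, and for EFCE on a family of four-player game trees.

## 1 Introduction

A mediator who privately recommends moves can lead selfish players to outcomes that they could not sustain alone. Three models of such a mediator are standard in extensive-form games. They differ in when a player decides whether to obey: before the game (NFCCE [14]), before seeing each recommendation (EFCCE [7]), or after seeing it (EFCE [18]). Some equilibrium of each kind can be found in polynomial time [11]. Finding the best one is NP-hard, even for two players [18].

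Positive results therefore restrict the information structure. Von Stengel and Forges [18] described the polytope Ξ of correlation plans by polynomially many constraints in two-player games without chance. Farina and Sandholm [9] extended that description to *triangle-free* games, which include games with public chance. Zhang et al. [19] observed that each concept needs only a projection of Ξ. They described these projections by linear programs whose size is exponential only in the amount of private information in a public state. Similar constructions exist for teams [2, 20].

To our knowledge, every class of game trees known to be tractable has a polynomial-size linear program. Farina and Sandholm [9, Section 2] state that polynomial-time solvability is equivalent to a polynomial description of Ξ. This leaves two questions. How much private chance can an efficient algorithm tolerate? And must it always rely on a small linear description, if not of Ξ, then at least of the equilibrium outcomes?

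We study both through the pooling number κ. A public state groups the histories that could be confused under *some* continuation of play. A *pool* groups only those that are confused under *one fixed* strategy profile, and κ is the largest size of a pool. A game with κ = 2 can have arbitrarily large public states, because the players' actions decide which histories are pooled. Table 1 gives the resulting classification.

| | Team coordination | Optimal NFCCE | Optimal EFCCE, EFCE |
|---|---|---|---|
| κ = 1 | polynomial, small LP | polynomial, small LP | polynomial, small LP |
| κ ≤ 2 | polynomial, small LP (Thm. 4) | **polynomial, no small LP** (Thms. 3, 5) | NP-hard (Thm. 6) |
| κ ≤ 3 | NP-hard (Thm. 6) | NP-hard (Thm. 6) | NP-hard (Thm. 6) |

*Table 1: Results for timed perfect-recall games and linear objectives on outcomes. The last two columns concern two players, and their first row follows from Theorem 1 and [9]. For teams, timing and κ refer to each team's view of the game.*

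The main step is structural. When κ ≤ 2, a continuation plan from one history can interact with at most one of the histories played alongside it. This yields a dynamic program over pairs of histories in which every transition is a matching problem. For NFCCE the matchings are non-bipartite, and we show that the matching polytope appears inside the set of equilibrium outcomes. Rothvoss's theorem [16] then rules out a small linear program.

The threshold between two and three has precedents outside game theory. Satisfiability is easy when each variable occurs twice and hard when it may occur three times [17]. Cooper and Živný [5] identified matching and convex flows as sources of tractability in valued constraint satisfaction. Our notion of a pool adapts the public states of [2, 19, 20]. The class κ ≤ 2 contains all timed games with public chance, but it is incomparable with the triangle-free games and with the games of bounded public-state size.

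## 2 Preliminaries

**Extensive-form games** Games are finite, have perfect recall, and are given explicitly with rational data. We write $N$ for the number of nodes, $Z$ for the terminal nodes, $p(z)$ for the product of the chance probabilities above $z$, and $u_i$ for Player $i$'s payoff. A *sequence* is ∅ or a pair $(I,a)$ of an information set and an action. We write $\sigma(I)$ for the parent sequence of $I$, and $\sigma_i(z)$ for Player $i$'s last sequence above $z$.

A *profile* π assigns an action $\pi(I)$ to every information set. Let $\pi_i[\sigma]\in\{0,1\}$ indicate that π prescribes σ and all earlier actions of Player $i$ leading to it. Put
$$\pi[z]=\prod_i\pi_i[\sigma_i(z)],\qquad \pi_{-i}[z]=\prod_{j\ne i}\pi_j[\sigma_j(z)].$$

The *stage* of a decision node is the number of decision nodes strictly above it. A game is *timed* if all nodes of each information set have the same stage. Decision nodes with a single action may be used as padding. Chance is *public* if the acting player always knows all earlier chance outcomes.

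**Equilibria** A *trigger* of Player $i$ is a pair $(\tau,Y)$ of a sequence and a set of terminal nodes. Let $Z_I$ be the set of terminal nodes below $I$. The triggers are $(\varnothing,Z)$ for NFCCE, all $(\sigma(I),Z_I)$ for EFCCE, and all $((I,a),Z_I)$ for EFCE. A distribution μ over profiles is an equilibrium if
$$\sum_{z\in Y}p(z)u_i(z)\,\pi_i'[\sigma_i(z)]\,\mathbb E_\mu\big[\pi_i[\tau]\pi_{-i}[z]\big]\ \le\ \sum_{z\in Y}p(z)u_i(z)\,\mathbb E_\mu\big[\pi_i[\tau]\pi[z]\big] \tag{1}$$
for every player, trigger and pure strategy $\pi_i'$. For a trigger at $I$, we require $\pi_i'[\sigma(I)]=1$. Every mixture of pure Nash equilibria is an EFCE, every EFCE is an EFCCE, and every EFCCE is an NFCCE [7].

The *outcome* of μ is the vector $\omega=(\mathbb E_\mu\,\pi[z])_{z\in Z}$. The outcomes of all distributions form a polytope Ω. An equilibrium is *optimal* if it maximizes a given linear function of ω, such as social welfare.

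**Teams** In a zero-sum game between two teams, the *view* of a team is the game in which the opposing team's nodes are treated as chance nodes. A team equilibrium with ex ante coordination [4] is a saddle point of $\sum_z p(z)u(z)\omega[z]\omega'[z]$, where ω and ω′ range over the outcome polytopes of the two views.

**Linear descriptions** A *linear description of size s* of a polytope $P$ is a polyhedron, given by $s$ inequalities and any number of equations, that maps linearly onto $P$. Auxiliary variables are thus allowed. Intersecting with an affine subspace or taking a linear image does not increase the required size. We use three published results.

- **Edmonds [6].** A maximum-weight matching in any graph can be found in polynomial time.
- **Rothvoss [16].** Every linear description of the matching polytope of $K_n$ has size $2^{\Omega(n)}$.
- **Grötschel, Lovász and Schrijver [10, Chapter 6].** For rational polytopes whose vertices have polynomial encoding length, linear optimization and separation are polynomial-time equivalent. Given either oracle, a point of the polytope can be written as a convex combination of vertices in polynomial time.

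## 3 Matching-Based Structural Decomposition

This section solves a problem without incentives: find a profile that maximizes a sum of weights on the histories it reaches and the actions it uses. Three examples show where matchings come from.

**First example** Fix a graph $(V,E)$. Chance draws a vertex $v$. Player 1 sees $v$ and picks an incident edge $e$. Player 2 sees only $e$ and responds. If the graph is connected, all of $V$ lies in one public state.

The best response at $e=\{u,v\}$ depends only on which endpoints pick $e$. Relative to the case in which neither does, the edge has three values: for $u$ alone, for $v$ alone, and for both. Join $u$ and $v$ to a new *slot* vertex by edges carrying the first two values, and join them to each other by an edge carrying the third. Player 1's strategies correspond to the matchings that saturate $V$.

**Second example** Now play many rounds. Each consists of a chance move, a move of a perfectly informed Player 1, and a move of Player 2. Suppose every information set of Player 2 has at most two nodes. Two histories pooled in one round can split into many, which are paired afresh in the next round. The edge weights of one matching problem are then the optimal values of further matching problems.

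**Third example** Chance draws a clause of a formula, Player 1 picks one of its literals, and Player 2 sees only the variable and assigns it a value. This is the game used in the hardness proof of [18]. If each variable occurs in at most three clauses, at most three histories are pooled, and the problem is already NP-hard.

### 3.1 A Sufficient Condition: Pairwise Pooling

Consider a timed game with any number of players. Place a single-action decision node above the root.

**Definition 1.** The *position* of a decision node of stage $t$ is the list $g=(I_0,a_0,\dots,I_{t-1},a_{t-1},I_t)$ of the information sets and actions on its path. We write $I(g)=I_t$. We say that $m$ is *below* $g$, written $m\succeq g$, if $m$ equals or extends $g$. A profile *reaches* $g$ if it prescribes all the listed actions. It *visits* $I$ if it reaches some $g$ with $I(g)=I$.

**Definition 2 (Pooling number).** Two positions $g,g'$ of the same stage, both reached by π, are *linked* under π if π reaches positions $m\succeq g$ and $m'\succeq g'$ with $I(m)=I(m')$. A *pool* is a connected component of this relation. The *pooling number* κ is the largest size of a pool, over all stages and profiles. The game has *pairwise pooling* if κ ≤ 2.

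The first two examples have κ ≤ 2. So does the third game in [9, Figure 2], which is not triangle-free.

**Theorem 1.** *A timed game with public chance has κ = 1. A timed two-player game with κ = 1 is triangle-free. Whether a timed game has κ ≤ 2 can be decided in polynomial time.*

### 3.2 Computation of the Decomposition

Given rational weights $r(g,a)$ and $d(I,a)$, we maximize
$$F(\pi)=\sum_{g\text{ reached}}r\big(g,\pi(I(g))\big)+\sum_{I\text{ visited}}d\big(I,\pi(I)\big). \tag{2}$$
The second sum counts an information set once, however many of its positions are reached.

In general, the partner of a history depends on its whole continuation plan and on hidden actions taken elsewhere. We record the permitted interactions by two *anchors* in an auxiliary tree.

**The position tree** Its root $o$ is the position of stage 0. The children of a position $g$ are the *moves* $(g,a)$, one for each action at $I(g)$. The children of $(g,a)$ are the positions that extend it by one information set, together with an extra leaf $\bot(g,a)$.

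Two vertices are *parallel*, written $u\parallel v$, if neither is below the other and their lowest common ancestor is a move. Two positions are *compatible* if they never list different actions at the same information set. They are *twins* if they are distinct, compatible, and end in the same information set.

**States** A *solo state* $[g\,|\,\ell]$ consists of a position $g$ and a vertex $\ell\parallel g$. We also count $S_0=[o\,|\,\bot_o]$ as a solo state, where $\bot_o$ is the leaf under the root's only move. A *pair state* $[g,g']$ is an unordered pair of distinct compatible positions of the same stage.

The two entries of a state are its *anchors*. In a solo state only $g$ is *active*, and in a pair state both entries are. A position is *safe* for $S$ if none of its twins is parallel to both anchors of $S$.

Let $R(S,\pi)$ be the set of positions obtained by following π from the active positions of $S$, including those positions themselves. Call π *admissible* for $S$ if all of $R(S,\pi)$ is safe for $S$. Let $f(S)$ be the maximum, over admissible π, of (2) restricted to $R(S,\pi)$ and its information sets. Set $f(S)=-\infty$ if no profile is admissible. Nothing is parallel to $o$, so $f(S_0)=\max_\pi F(\pi)$.

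**The algorithm** Process the states $S$ in decreasing order of the stage of their active positions.

1. If an active position is unsafe for $S$, return $-\infty$.
2. For each assignment α of actions to the one or two active information sets, do the following.
   - (a) Let $\rho(S,\alpha)$ be the total $r$- and $d$-weight of these actions. Let $C$ be the set of positions that are children of the chosen moves.
   - (b) Give each $k\in C$ a default anchor $\ell_k$. If $S=[g\,|\,\ell]$, put $\ell_k=\ell$. If $S=[g,g']$ and $k\succeq g$, put $\ell_k=\bot(g',\alpha(I(g')))$, and symmetrically for $k\succeq g'$.
   - (c) The *child states* are $[k\,|\,\ell_k]$, $[k\,|\,k']$ and $[k,k']$, for distinct $k,k'\in C$. A *cover* is a set of child states in which every $k\in C$ is active exactly once, and which never contains both $[k\,|\,k']$ and $[k'\,|\,k]$.
   - (d) Compute $M(S,\alpha)$, the maximum of $\sum_{T\in\mathcal C}f(T)$ over covers $\mathcal C$.
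3. Return $\max_\alpha\{\rho(S,\alpha)+M(S,\alpha)\}$.

Step 2(d) is a matching problem. Take the vertices $C$, a private vertex for each $k$, and a slot vertex for each pair $\{k,k'\}$. Represent $[k\,|\,\ell_k]$ by an edge from $k$ to its private vertex, $[k\,|\,k']$ by an edge from $k$ to the slot, and $[k,k']$ by the edge $kk'$. Covers are exactly the matchings that saturate $C$.

Correctness is proved in Appendix A.

**Theorem 2.** *In a timed game with κ ≤ 2 and any number of players, the algorithm computes $f(S)$ for every state. A profile maximizing (2) can be found in polynomial time.*

## 4 From the Decomposition to Equilibria

With two players, the NFCCE constraints involve only the outcome and the two marginal strategies. The marginals also concern information sets that a profile never visits. We remove those from the optimization by charging each visited information set for its loss relative to its best action. This is the purpose of the weights $d$ in (2). The proofs for this section are in Appendix B.

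**Theorem 3.** *In a timed two-player perfect-recall game with κ ≤ 2, an NFCCE maximizing any given linear function of the outcome can be computed exactly in polynomial time. It is returned as an explicit distribution over polynomially many profiles.*

Teams need only the outcome, so for them $d=0$. Two positions then gain nothing from sharing an information set, and the matching problems reduce to bipartite ones. The recursion becomes a polynomial-size chain of scaled extensions in the sense of [8, 9].

**Theorem 4.** *For a timed game with κ ≤ 2 and any number of players, a polynomial-size linear description of Ω can be constructed in polynomial time. Hence a team equilibrium with ex ante coordination can be computed in polynomial time whenever both teams' views are timed and have κ ≤ 2.*

## 5 Lower Bounds

Theorem 4 has no counterpart for equilibria. An incentive constraint can require that Player 2 accept an edge only when both endpoints pick it, which produces the general matching polytope. The proofs for this section are in Appendix C.

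**Theorem 5.** *For each of NFCCE, EFCCE and EFCE there are game trees $\Gamma_n$ with the following properties.*

1. *For all payoffs and all linear objectives on outcomes, an optimal equilibrium on $\Gamma_n$ can be computed in polynomial time.*
2. *For suitable payoffs, every linear description of the set of equilibrium outcomes has size $2^{\Omega(n)}$.*

*For NFCCE and EFCCE, the trees are timed and have two players, κ = 2 and $\Theta(n^2)$ nodes. The same lower bound then holds for Ξ. For EFCE, the trees have four players and $\Theta(n^4)$ nodes.*

The proof obtains the matching polytope by an affine section and a projection. A recent preprint [15] shows that exact semidefinite descriptions of the perfect matching polytope also have exponential size. Given that result, part 2 extends to semidefinite programs.

Finally, Theorem 3 extends neither to the finer concepts nor to larger pools, unless P = NP.

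**Theorem 6.** *Consider timed two-player perfect-recall games.*

1. *For κ ≤ 2, computing the maximum social welfare of an EFCCE, or of an EFCE, is NP-hard.*
2. *For κ ≤ 3 and common payoffs in $\{0,1\}$, the maximum social welfare of an NFCCE, EFCCE or EFCE is NP-hard to approximate within any constant factor. The same holds for the value of the two players as a team.*

Zhang et al. [19] separated NFCCE from the other two concepts in the sense of parameterized complexity. Theorems 3 and 6 give a class on which the first problem is polynomial and the other two are NP-hard.

## 6 Conclusions

For timed two-player games, the pooling number gives a sharp threshold for each concept. Unless P = NP, the largest bound on κ that guarantees tractability is one for EFCE and EFCCE, and two for NFCCE. At κ = 2, efficient algorithms for NFCCE reach games whose equilibrium outcomes have no small linear description. We do not know whether the same can happen for EFCE on two-player trees with unrestricted payoffs.

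## Broader Impact

These results are theoretical, and we have not implemented the algorithms. They optimize whatever objective the mediator supplies, so their effect on the players depends on that choice.

## A Matching-Based Structural Decomposition

In a timed game, two positions can list the same information set only at the same stage. We use two further facts throughout.

- **(P1)** If $u\parallel v$, then every vertex below $u$ is parallel to every vertex below $v$.
- **(P2)** Distinct compatible positions of one stage are parallel, since they cannot branch at a position. Hence, if $m\succeq k$ for a position $k$, every twin of $m$ is either below $k$ or parallel to $k$.

### A.1 Pairwise Pooling

**Lemma 1.** *Let $k,k',k''$ be distinct, pairwise compatible positions of stage $t$. Let $m,n\succeq k$ be compatible positions, possibly equal. If there are positions $m'\succeq k'$ and $n'\succeq k''$ with $I(m')=I(m)$ and $I(n')=I(n)$, then κ ≥ 3.*

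*Proof.* We build a profile. First fix all actions listed in $k',k'',m,n$. These are consistent, because $k'$ and $k''$ list actions only before stage $t$, where $m$ and $n$ agree with $k$. Mark the information sets of all positions on the paths from $k$ to $m$ and from $k$ to $n$, including the ends.

Now walk from $k'$ toward $m'$. If the current information set is marked, stop. Otherwise mark it, fix the action leading toward $m'$, and continue. The walk stops at $m'$ at the latest. It is never stopped by its own marks, which lie at earlier stages. Then walk in the same way from $k''$ toward $n'$.

An unmarked information set of stage at least $t$ has no fixed action, so nothing is overwritten. Extend the fixed actions to a profile. Under it, $k'$ is linked to $k$, and $k''$ is linked to $k$ or to $k'$. ∎

**Lemma 2 (One partner).** *Suppose κ ≤ 2. Let $k\ne k'$ be positions of one stage, and let $m,n\succeq k$ be compatible positions. If $m$ has a twin below $k'$, then no twin of $n$ is parallel to both $k$ and $k'$.*

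*Proof.* Suppose $n'$ is such a twin, and let $k''$ be its ancestor at the stage of $k$. Then $k''\ne k$ and $k''\parallel k'$. Both $k'$ and $k''$ are compatible with $k$, because twins are compatible. If $k'$ and $k''$ are also compatible with each other, Lemma 1 gives a contradiction.

Otherwise let $s$ be the first stage at which they list different actions at a common information set $I$. Let $k_s,k'_s,k''_s$ be the ancestors of $k,k',k''$ at stage $s$. These three positions are pairwise compatible.

They are also distinct. If $k'_s=k''_s$, then $k'$ and $k''$ would branch at a position, contrary to $k'\parallel k''$. If $k_s$ equaled one of them, then $k$ would list an action at $I$ and would be incompatible with $k'$ or $k''$. So Lemma 1 applies at stage $s$, again a contradiction. ∎

*Proof of Theorem 1.* We have κ = 1 exactly when there are no twins. Two distinct nodes of one information set that are reached by the same profile must branch at a chance node. If chance is public, the acting player can tell them apart. So there are no twins.

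Recall the definition of triangle-freeness [9]. Two information sets are *connected* if a node of one is an ancestor of a node of the other. A triangle consists of distinct sets $I_1,I_2$ of Player 1 with a common parent sequence, and distinct sets $J_1,J_2$ of Player 2 with a common parent sequence, such that $(I_1,J_1)$, $(I_2,J_2)$ and $(I_1,J_2)$ are connected.

Suppose κ = 1 and a triangle exists. Witness its three connections by comparable pairs of positions $(u,v)$, $(u',v')$ and $(u'',v'')$, in that order. By perfect recall, $u$ and $u''$ list the same actions of Player 1. Each action of Player 2 listed in $u$ either leads to $J_1$, or is taken at $J_1$ or a descendant of it. The same holds for $u''$ and $J_2$. The actions leading to $J_1$ and to $J_2$ coincide, and no information set descends from both. So $u$ and $u''$ are compatible, and hence equal. Symmetrically, $v'=v''$.

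Now $u$ is comparable with both $v$ and $v'$, which are incomparable, so $u$ lies strictly above $v'$. Likewise $v'$ is comparable with both $u$ and $u'$, so it lies strictly above $u$. This is a contradiction.

Finally, a pool of size at least three contains a position linked to two others. Thus κ ≥ 3 exactly when the configuration of Lemma 1 exists. It involves at most seven positions and can be sought by enumeration. ∎

### A.2 Correctness of the Algorithm

Fix $S$ and α, with $C$ and $\ell_k$ as in Step 2. The members of $C$ are pairwise compatible, and hence pairwise parallel. By (P1) and the placement of the extra leaves, each $\ell_k$ is parallel to every member of $C$. In particular, all child states are valid states.

**Lemma 3.** *Let $k\in C$ and let $m\succeq k$ be a position.*

*(a) If $m$ is safe for a child state, it is safe for $S$.*

*(b) If $m$ is safe for $S$ and has no twin below a member of $C\setminus\{k\}$, it is safe for $[k\,|\,\ell_k]$.*

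*Proof.* (a) Each anchor of a child state is below an anchor of $S$. By (P1), a twin parallel to both anchors of $S$ is parallel to both anchors of the child state.

(b) Suppose a twin $m'$ of $m$ is parallel to $k$ and to $\ell_k$. Then $m'$ is below no member of $C$. Let $g$ be the active position above $k$. If $m'$ were below $g$, compatibility with $m$ would place it below the move chosen at $g$, and hence below a member of $C$. So $m'$ is not below $g$, and $m'\parallel g$ by (P2).

If $S=[g\,|\,\ell]$, then $\ell_k=\ell$, and $m$ is unsafe for $S$. If $S=[g,g']$, the lowest common ancestor of $m'$ and $\ell_k$ is a move. It is not the move chosen at $g'$, since $m'$ is below no member of $C$. It therefore lies above $g'$, so $m'\parallel g'$. Again $m$ is unsafe for $S$. ∎

*Proof of Theorem 2.* Step 1 is correct by definition. Assume that the active positions of $S$ are safe. We prove
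$$f(S)=\max_\alpha\{\rho(S,\alpha)+M(S,\alpha)\}. \tag{3}$$

**(≤)** Let π be admissible for $S$, and let α be its choice at the active information sets. For $k\in C$, let $R_k$ be the set of positions obtained by following π from $k$. All positions in $\bigcup_kR_k$ are pairwise compatible.

Call $k'\in C\setminus\{k\}$ a *partner* of $k$ if some position in $R_k$ has a twin below $k'$. In that case, by Lemma 2, no position in $R_k$ has a twin parallel to both $k$ and $k'$. Thus $R_k$ is safe for the anchors $k,k'$. By (P1), it also follows that $k$ has no second partner. If $k$ has no partner, $R_k$ is safe for $[k\,|\,\ell_k]$ by Lemma 3(b).

Form a cover as follows:

- use $[k,k']$ if $k$ and $k'$ are partners of each other;
- use $[k\,|\,k']$ if $k'$ is a partner of $k$ but not conversely;
- use $[k\,|\,\ell_k]$ if $k$ has no partner.

The profile π is admissible for each state used. If $R_k$ and $R_{k'}$ meet a common information set, the two positions there are twins, so $k$ and $k'$ are partners of each other. Distinct states of the cover therefore visit disjoint information sets, and their contributions to (2) add. The value of π for $S$ is thus at most $\rho(S,\alpha)+M(S,\alpha)$.

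**(≥)** Fix α and a cover of finite value. For each state $T$ in it, choose an admissible profile $\pi_T$ attaining $f(T)$. We claim that, for distinct states $T$ and $T'$ of the cover, $R(T,\pi_T)$ and $R(T',\pi_{T'})$ meet no common information set.

Otherwise choose a common information set of least stage. Let $m\succeq k$ and $m'\succeq k'$ be the corresponding positions, with $k$ active in $T$ and $k'$ active in $T'$. By minimality, and because $k$ and $k'$ are compatible, $m$ and $m'$ are compatible. So they are twins.

We have $m'\parallel k$. Since $m$ is safe for $T$, the twin $m'$ is not parallel to the other anchor of $T$. That anchor lies in $C\cup\{\ell_k\}$, and every element of this set except $k'$ is parallel to $m'$. Hence the anchor is $k'$. As $k'$ is not active in $T$, we get $T=[k\,|\,k']$. Symmetrically, $T'=[k'\,|\,k]$. A cover cannot contain both, which proves the claim.

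We can therefore combine α and the profiles $\pi_T$, each on the information sets it visits from $T$, into one profile. It is admissible for $S$ by Lemma 3(a), and its value is $\rho(S,\alpha)+\sum_Tf(T)$. This proves (3).

**Running time.** The position tree has $O(N)$ vertices, so there are $O(N^2)$ pairs $(S,\alpha)$. Each requires one matching problem with $O(N^2)$ vertices and edges. Delete the edges of weight $-\infty$. To enforce saturation of $C$, add a sufficiently large bonus to each edge for each of its endpoints in $C$. Every finite value $f(S)$ is a sum of $O(N)$ input weights, so all numbers have polynomial length. The second half of the proof constructs an optimal profile. ∎

## B From the Decomposition to Equilibria

### B.1 Optimal NFCCE

The first lemma is the usual reduction to an optimization oracle; compare [3, 12].

**Lemma 4.** *Fix one of the three concepts and a class of games. Let $\phi(\pi)$ be a 0/1 vector of polynomial dimension, computable in polynomial time. Suppose that:*

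- *each $\pi[z]$, and each product $\pi_i[\tau]\pi_{-i}[z]$ occurring in (1), is an explicitly given linear function of $\phi(\pi)$;*
- *a profile maximizing any rational linear function of $\phi(\pi)$ can be found in polynomial time.*

*Then an optimal equilibrium with polynomial support can be computed in polynomial time.*

*Proof.* By [10], we can separate over $K=\operatorname{conv}\{\phi(\pi)\}$. On the right side of (1), each product $\pi_i[\tau]\pi[z]$ is identically $\pi[z]$ or identically zero. So the constraints (1) are linear on $K$. For each trigger, a most violated constraint is found by a best-response computation.

We can therefore optimize over the points of $K$ that satisfy (1), and write the optimum as a convex combination of vertices of $K$. Each vertex $v$ is the unique maximizer over $K$ of the function with coefficient vector $2v-\mathbf 1$. The oracle thus returns a profile with $\phi(\pi)=v$. ∎

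**Lemma 5.** *In a timed two-player game with κ ≤ 2, let $\phi(\pi)$ consist of all values $\pi[z]$, $\pi_1[\sigma]$ and $\pi_2[\sigma]$. A profile maximizing any rational linear function of $\phi(\pi)$ can be found in polynomial time.*

*Proof.* Let $c(z)$ and $\beta(I,a)$ be the coefficients of the terminal nodes and the nonempty sequences. The empty sequences contribute constants. Let $r(g,a)$ be the sum of $c(z)$ over the terminal nodes whose last move is $(g,a)$.

For each player, define from the bottom up
$$B(I,a)=\beta(I,a)+\sum_{I':\,\sigma(I')=(I,a)}B(I'),\qquad B(I)=\max_aB(I,a).$$
Put $d(I,a)=B(I,a)-B(I)\le0$, with $d=0$ at the added root. Telescoping over Player $i$'s information sets gives
$$\sum_{(I,a)}\beta(I,a)\,\pi_i[(I,a)]=\sum_{I:\,\sigma(I)=\varnothing}B(I)+\sum_{I:\,\pi_i[\sigma(I)]=1}d(I,\pi(I)).$$

Every visited information set of Player $i$ appears in the last sum. Since $d\le0$, the objective is at most a fixed constant plus $F(\pi)$. Equality holds if π maximizes $B(I,\cdot)$ at every unvisited information set.

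Changing actions at unvisited information sets does not change the reached positions, and so does not change $F$. It suffices to maximize $F$ by Theorem 2 and then make these changes. ∎

*Proof of Theorem 3.* For NFCCE, τ = ∅. With two players, $\pi_i[\tau]\pi_{-i}[z]$ is then the opponent's coordinate $\pi_j[\sigma_j(z)]$ of φ. Apply Lemmas 4 and 5. ∎

### B.2 Teams

*Proof of Theorem 4.* Call a state *live* if $f(S)$ is finite. Call $(S,\alpha)$ live if $S$ is live and $M(S,\alpha)$ is finite. These properties do not depend on the weights and can be computed by Theorem 2.

For each live $(S,\alpha)$, let $Q_{S,\alpha}$ consist of the nonnegative vectors $w$, indexed by child states and zero on those that are not live, such that
$$w[k\,|\,\ell_k]+\sum_{k'\ne k}\big(w[k\,|\,k']+w[k,k']\big)=1\quad\text{for all }k\in C,$$
$$w[k\,|\,k']+w[k'\,|\,k]+w[k,k']\le1\quad\text{for all }k\ne k'.$$
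Every cover by live states gives a point of $Q_{S,\alpha}$. Fix coefficients $c(z)$, define $r$ as in Lemma 5, and set $d=0$.

**Step 1: the maximum of $\sum_Tw[T]f(T)$ over $Q_{S,\alpha}$ is $M(S,\alpha)$.** A profile admissible for $[k,k']$ is admissible for both $[k\,|\,k']$ and $[k'\,|\,k]$. Since $d=0$, its value splits between them. So if the pair state is live, both solo states are live and
$$\Delta_{kk'}=f([k\,|\,k'])+f([k'\,|\,k])-f([k,k'])\ge0.$$

Substitute $s_k=w[k\,|\,\ell_k]$, $q_{kk'}=w[k,k']$ and $t_{k,k'}=w[k\,|\,k']+q_{kk'}$. The objective becomes
$$\sum s_kf([k\,|\,\ell_k])+\sum t_{k,k'}f([k\,|\,k'])-\sum q_{kk'}\Delta_{kk'},$$
with sums over live states. Relax the constraints to
$$s,t,q\ge0,\qquad s_k+\sum_{k'}t_{k,k'}=1,\qquad t_{k,k'}+t_{k',k}-q_{kk'}\le1,$$
keeping the variables of states that are not live at zero.

The constraint matrix is the incidence matrix of a bipartite graph with signed unit columns added, so it is totally unimodular. The objective is bounded above, so there is an integral optimum. Since $\Delta\ge0$, we may take $q_{kk'}=\max\{0,t_{k,k'}+t_{k',k}-1\}$. This solution is a cover, which proves Step 1.

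**Step 2: the linear program.** As in [13], route mass through the recursion. Use nonnegative variables for the live states and live pairs $(S,\alpha)$, with
$$x_{S_0}=1,\qquad \sum_\alpha x_{S,\alpha}=x_S,\qquad w_{S,\alpha}\in x_{S,\alpha}Q_{S,\alpha},\qquad x_T=\sum_{S,\alpha}w_{S,\alpha}[T]\quad(T\ne S_0).$$
This is a linear system of polynomial size. If $z$ has last move $(g,a)$, let $\omega[z]$ be the sum of the $x_{S,\alpha}$ for which $g$ is active in $S$ and $\alpha(I(g))=a$. Then $\sum_zc(z)\omega[z]=\sum_{S,\alpha}\rho(S,\alpha)x_{S,\alpha}$.

Step 1 and (3) give
$$\sum_Tw_{S,\alpha}[T]f(T)\le x_{S,\alpha}\big(f(S)-\rho(S,\alpha)\big).$$
Summing over $(S,\alpha)$ and cancelling the terms $x_Tf(T)$ yields $\sum_zc(z)\omega[z]\le f(S_0)$. Equality is attained by routing all mass along maximizing actions and covers.

For every $c$, the image of the system therefore has the same maximum as Ω. The two polytopes coincide.

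For two teams, dualize the inner minimization of the saddle-point problem to obtain a polynomial-size linear program. Distributions over profiles are recovered as in Lemma 4, with Theorem 2 as the oracle. ∎

## C Lower Bounds

### C.1 Proof of Theorem 5

Let $(V,E)=K_n$, with $n\ge3$.

**The two-player trees.** Player 1 first chooses *play* or *audit*.

- After *play*, chance draws a uniform vertex $v$. Player 1 sees it and picks an incident edge $e$.
- After *audit*, chance draws a uniform edge $e$. Player 1 sees it and has a single action.

In both cases Player 2 then sees only $e$, and accepts or rejects. The game is timed. Under *play*, each vertex leads to one edge, and each edge is reached from at most two vertices. Under *audit*, no information set is shared. Hence κ = 2.

*Part 1.* Theorem 3 covers NFCCE. For EFCCE, the only additional products in (1) are $\pi_1[\tau]\pi_2[(e,b)]$, where τ is *audit* or *play* and $b$ is a response. For *audit*, this is the terminal coordinate $\pi[\text{audit},e,b]$. For *play*, it equals $\pi_2[(e,b)]-\pi[\text{audit},e,b]$. So Lemmas 4 and 5 apply.

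*Part 2.* Give Player 2 payoff zero everywhere. Give Player 1 payoff $n$ for an acceptance after *play*, $2|E|$ for an acceptance after *audit*, and zero otherwise.

Let $A$ be the set of edges that a profile accepts. Auditing earns $2|A|$. Playing earns the number of vertices that pick an edge of $A$. This is at most $2|A|$, with equality exactly when every edge of $A$ is picked by both endpoints. In that case $A$ is a matching.

Player 1 can deviate to *audit*. So in an NFCCE, every profile in the support must earn Player 1 exactly $2|A|$. Intersect the set of equilibrium outcomes with the subspace in which all audit coordinates vanish. Fix an endpoint $v_e$ of each edge, and project onto the coordinates
$$\omega[\text{play},v_e,e,\text{accept}]=\Pr[e\in A].$$
The image lies in the matching polytope.

Conversely, take any matching. Let Player 2 accept exactly its edges, and let Player 1 choose *play* and pick the matching edge at each matched vertex. This is a pure Nash equilibrium. Mixtures of such profiles are equilibria of all three kinds, so the image is the whole matching polytope. Rothvoss's theorem gives the bound.

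The coordinates of Ξ include the outcome and both marginal strategies. On Ξ, impose the linear equations that the audit coordinates vanish and that Player 1's expected payoff equals $2\,\mathbb E|A|$. The same projection again gives the matching polytope.

**The four-player trees.** Chance draws a uniform element of $V\cup E$.

- If it draws an edge $e$, Player 4 accepts or rejects $e$.
- If it draws a vertex $v$, Players 1, 2 and 3 see $v$. Each names an incident edge without seeing the others' choices. If all name the same edge $e$, Player 4 accepts or rejects $e$. Otherwise the game ends.

Player 4 sees only $e$. A profile thus consists of a triple $t_v$ for every vertex and a response $b_e$ for every edge.

*Part 1.* Consider $\pi[z]$, or a product $\pi_i[\tau]\pi_{-i}[z]$ in the EFCE constraints. It involves only information sets on the path to $z$. So it depends on a single $t_v$, or on a single $b_e$, or on both. In the last case, $z$ follows a unanimous choice of $e$ at $v$. The product then vanishes unless at least two entries of $t_v$ equal $e$, because only one player's factor has been replaced.

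All these products are therefore linear in the vector φ of the following two-player game. Chance draws $v$, and a sender who sees $v$ chooses a triple. If the triple has a majority edge, a receiver sees only that edge and responds. Otherwise the game ends. This game has the same profiles as the four-player game, is timed, and has κ ≤ 2. Lemmas 4 and 5 apply.

*Part 2.* Set all payoffs to zero, so that every distribution is an equilibrium. For $v\in e$, every profile satisfies
$$\pi[v,(e,e,e),\text{accept}]\le\pi[e,\text{accept}].$$
Impose equality in all these inequalities. Each accepted edge must then be named unanimously at both endpoints, so the accepted edges form a matching. Every matching arises in this way. Projecting onto $(\omega[e,\text{accept}])_{e\in E}$ gives the matching polytope. ∎

### C.2 Proof of Theorem 6

*Part 1.* We reduce from 3-colorability of a graph $(V,E)$. Chance draws a uniform vertex $v$. Player 1 sees it and picks a color $c$. Chance then tosses a fair coin, seen by both players.

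- **Heads.** Player 2 sees $v$ but not $c$, and guesses the color. The payoffs are $(1,0)$ for a correct guess and $(0,0)$ otherwise.
- **Tails.** Player 1 either *stays*, with payoffs $(0,2)$, or picks an edge $e$ at $v$. In the latter case Player 2 sees only $(e,c)$ and names an endpoint of $e$. The payoffs are $(0,0)$ if she names $v$ and $(1,0)$ otherwise.

The game is timed and has perfect recall. Only the information sets $(e,c)$ are shared between vertices. Under any profile, each vertex leads to at most one of them, and each is reached from at most two vertices. So κ ≤ 2.

Social welfare is at most 3/2, and attaining 3/2 requires that Player 1 always stay. We show that an EFCCE attaining it yields a proper coloring, and that a proper coloring yields an EFCE attaining it.

Suppose an EFCCE has welfare 3/2. Consider Player 1's information set after $v$, $c$ and tails. Obeying earns zero there. Deviating to an edge $e$ earns
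$$\frac1{2|V|}\Pr\big[v\text{ is assigned color }c\text{ and Player 2's action at }(e,c)\text{ is not }v\big].$$
By (1), this probability is zero. Take any profile in the support. If both endpoints of an edge $e$ had color $c$, Player 2 would have to name both at $(e,c)$. So the profile's coloring is proper.

Conversely, fix a proper coloring. Player 1 uses it and stays. Player 2 guesses according to it, and at $(e,c)$ names the endpoint of color $c$ if there is one.

Player 2's actions do not affect her payoff. Given $v$, Player 1 earns 1/2. If he keeps his color, he can earn nothing on tails. If he changes it, he earns nothing on heads and at most 1/2 overall. So the profile is a pure Nash equilibrium, and hence an EFCE, with welfare 3/2.

*Part 2.* There is a constant $\gamma>1$ such that it is NP-hard to approximate, within a factor γ, the optimum of MAX-2SAT with at most three occurrences per variable [1]. Take such a formula, and let ν be the largest fraction of clauses that can be satisfied.

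A *round* is the third example of Section 3, with a uniformly drawn clause. It is won if the chosen literal is set to true. The best winning probability is ν. A lost round ends the game with payoff zero. After a won round, both players learn everything that happened, and a new round begins. Both receive payoff one after $j$ wins.

For fixed $j$, this is a timed game of polynomial size. Linked positions share the history of all earlier rounds and lead to the same variable in the current round. Hence κ ≤ 3.

Every round starts a proper subgame, so the best common payoff is $\nu^j$. A profile attaining it is a Nash equilibrium. The team value is therefore $\nu^j$, and the maximum welfare of each concept is $2\nu^j$. An approximation within a constant factor $L$ approximates ν within $L^{1/j}$, which is less than γ for a sufficiently large constant $j$. ∎
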